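# Sparsest solutions of LCPs with a Gaussian matrix: hardness from the right-hand side alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse linear equations are hard in the worst case, yet a Gaussian matrix makes them easy for all sufficiently sparse signals at once. We show that this principle fails for linear complementarity problems (LCPs). Let $M=\mu I+G$, where $G$ is an $n\times n$ standard Gaussian matrix, and let $q$ be chosen after $M$.

Fix $0<\varepsilon<1/4$, let $0\le\mu\le n^{1/2-\varepsilon}$, and put $k=(1+\varepsilon)\mu^2+n^\varepsilon$. With high probability, every 3-SAT instance with $n^{\Omega(\varepsilon)}$ variables can be encoded in $q$ alone, in such a way that all solutions are $k$-sparse. The encoding is nonuniform. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time method decides solvability for all $q$, or finds a solution whenever a $k$-sparse one exists.

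In contrast, if $k\le\mu^2/(625\log n)$, then with high probability $l_1$ minimization and a shrinkage-thresholding projection iteration recover every $k$-sparse solution. For $n^\varepsilon\le\mu\le n^{1/2-\varepsilon}$, this locates the limit of tractable sparsity up to a logarithmic factor.

**MSC:** 90C33; 68Q17; 60B20

**Keywords:** linear complementarity problems; sparsest solutions; random matrices; hardness with preprocessing; shrinkage-thresholding

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the problem $\mathrm{LCP}(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad w:=Mx+q\ge0,\qquad x^Tw=0. \tag{1}$$

We write $\mathrm{SOL}(q,M)$ for its solution set and refer to [1] for background. A vector is $k$-sparse if it has at most $k$ nonzero entries.

Shang and Nie [2] proposed to look for a sparsest solution through the relaxation

$$\min\|x\|_1\quad\text{s.t.}\quad x\in\mathrm{SOL}(q,M), \tag{2}$$

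and designed a shrinkage-thresholding projection (STP) algorithm for it. In their random experiments, $M$ is drawn first, and $q$ is then built from $M$ so that a sparse solution exists. Guarantees for such methods are known under structural assumptions on $M$, such as the Z-property or positive semidefiniteness with further conditions; see [3–5].

The general LCP is NP-complete [6], but this is not by itself an objection to (2). Finding sparse solutions of linear equations is NP-hard as well [7]. Nevertheless, for a typical Gaussian matrix, $l_1$ minimization succeeds on *every* right-hand side that has a sufficiently sparse solution [8]. The basic question behind the compressed sensing approach to LCPs is therefore whether the hard matrices are exceptional here too.

We prove that they are typical. Our model is

$$M=\mu I+G,\qquad\mu\ge0, \tag{3}$$

where the entries of $G$ are independent standard normal variables. Each of the following holds with probability tending to one.

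- If $k\le\mu^2/(625\log n)$, then (2) is exact, and STP with a fixed step and geometric continuation converges linearly, for every $q$ that has a $k$-sparse solution (Theorem 2.1).
- If $0<\varepsilon<1/4$ is fixed and $\mu\le n^{1/2-\varepsilon}$, then the LCP with this one matrix is NP-hard under polynomial-size circuit reductions. This remains true for right-hand sides whose solutions all have at most $(1+\varepsilon)\mu^2+n^\varepsilon$ nonzero entries (Theorem 5.2).

The second statement is the main result. For $\mu=0$, it shows that no property of typical Gaussian matrices, restricted isometry included, makes $n^\varepsilon$-sparse LCPs tractable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Earlier work on random LCPs and games, such as [9–11], does not let an adversary choose $q$ after seeing the matrix. Smoothed hardness results such as [12] place the hard instance in the matrix and then add noise. Closest in spirit are the hardness theorems with preprocessing of Bruck and Naor [13] and Micciancio [14]. We borrow from them the idea of one matrix that serves all instances of a given size, but their matrices are specially constructed. We know of no earlier NP-hardness result for LCPs whose matrix is entirely random.

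The sections are arranged as follows. Section 2 treats the tractable range. Section 3 shows that every small matrix appears, approximately and up to scale, as a Schur complement in $M$. Section 4 constructs right-hand sides that isolate such a Schur complement. Section 5 combines the two facts.

Throughout, $n$ is sufficiently large, and $c$ denotes a positive constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $1_P$ for the indicator vector of $P$, and $e$ for the all-ones vector. We repeatedly use the following estimate [15]. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in

$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]. \tag{4}$$

## 2 Exact relaxation and convergence at low sparsity

In this section we show that the approach of [2] succeeds when $k$ is somewhat smaller than $\mu^2$. The proof adapts standard arguments from compressed sensing [8, 16, 17].

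**STP algorithm with a fixed step**

*Step 0:* Set $x^0=0$, $r_0=2\|q\|/\mu$ and $j=0$.

*Step 1:* Compute $z^j=[x^j-\mu^{-1}(Mx^j+q)]_+$.

*Step 2:* Compute $x^{j+1}=[z^j-\lambda_je]_+$, where $\lambda_j=r_j/(5\sqrt k)$.

*Step 3:* Set $r_{j+1}=r_j/2$, increase $j$ by one, and go to Step 1.

**Theorem 2.1** *Let $k$ be an integer with $1\le k\le\min\{n,\mu^2/(625\log n)\}$. With probability at least $1-2n^{-2}$, the following holds for every $q$ that has a $k$-sparse solution $x^*$.*

(i) *The iterates satisfy $\|x^j-x^*\|\le r_j$. In particular, $x^*$ is the only $k$-sparse solution.*

(ii) *The vector $x^*$ is the unique minimizer of (2).*

*Proof* Put $B=-G/\mu$. Apply (4) with $t^2=12k\log n$ to at most $n^{4k}$ submatrices. With the stated probability, $\|B_{IJ}\|\le1/5$ whenever $|I|,|J|\le2k$. The solutions of (1) are the fixed points of $x\mapsto[Bx-q/\mu]_+$. Let $J_0$ be a set of $k$ indices containing the support of $x^*$.

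(i) We show by induction that $\|x^j-x^*\|\le r_j$ and that $x^j$ has at most $k$ nonzero entries outside $J_0$. The case $j=0$ follows from $\|x^*\|\le\|x^*\|/5+\|q\|/\mu$.

For the step, let $u=B(x^j-x^*)$. Any $2k$ entries of $u$ have norm at most $r_j/5$. If $i\notin J_0$ and $x_i^{j+1}>0$, then $u_i>\lambda_j$, so there are fewer than $k$ such indices. Also $|x_i^{j+1}-x_i^*|\le|u_i|+\lambda_j$ for all $i$. Therefore

$$\|x^{j+1}-x^*\|\le(1+\sqrt2)r_j/5\le r_{j+1}.$$

(ii) Let $x^*+d$ be a solution whose $l_1$ norm is at most $\|x^*\|_1$. Then $|d|\le|Bd|$ entrywise, and $\|d_{J_0^c}\|_1\le\|d_{J_0}\|_1$. Split $J_0^c$ into groups $J_1,J_2,\dots$ of $k$ indices in order of decreasing $|d_i|$. Then

$$\sum_{j\ge2}\|d_{J_j}\|\le\|d_{J_0^c}\|_1/\sqrt k\le\|d_{J_0}\|.$$

It follows that $\|d_{J_0\cup J_1}\|\le\|(Bd)_{J_0\cup J_1}\|\le\frac25\|d_{J_0\cup J_1}\|$. Thus $d_{J_0}=0$, and so $d=0$. □

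## 3 Schur complements of a Gaussian matrix

From now on, $0<\varepsilon<1/4$ is fixed and $0\le\mu\le n^{1/2-\varepsilon}$. Set

$$k=(1+\varepsilon)\mu^2+n^\varepsilon,\qquad N=\lfloor n^{\varepsilon/12}\rfloor,\qquad L=N^{10},$$

$$b=\lceil(k-n^\varepsilon/2)/L\rceil,\qquad h=Lb,\qquad\Lambda=\lceil\sqrt h\rceil.$$

Then

$$h\ge(1+\varepsilon)\mu^2,\qquad h+N\le k\le3n^{1-2\varepsilon},\qquad b\ge N^2/2. \tag{5}$$

For disjoint index sets $H$ and $T$, define

$$S(H,T)=M_{TT}-M_{TH}M_{HH}^{-1}M_{HT}.$$

In this section we show that the choice of $H$ and $T$ controls all entries of this matrix simultaneously. We need two lemmas. The first is a weak form of the local law for shifted random matrices; see [18] and [19, Theorem 5.2 and Proposition 3.2].

**Lemma 3.1** [18, 19] *Fix $\tau,\xi>0$. Let $s_1,\dots,s_h$ be the singular values of $zI+G_h/\sqrt h$, where $G_h$ is an $h\times h$ standard Gaussian matrix. There is $a=a(\tau)\in(0,1)$ such that*

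$$ah\eta\le f(\eta):=\sum_j\frac{\eta^2}{s_j^2+\eta^2}\le\frac{h\eta}a$$

*with probability $1-o(1)$ as $h\to\infty$. The $o(1)$ is uniform in $|z|\le1-\tau$ and $h^{-1+\xi}\le\eta\le1$.*

**Lemma 3.2** *Fix disjoint sets $H,T$, where $|T|=N$ and $H$ consists of $L$ blocks of size $b$. Write $M_{HH}^{-1}G_{HT}=OK$, where $O$ has orthonormal columns and $K$ is $N\times N$. With probability $1-o(1)$:*

(a) *$\|M_{HH}^{-1}\|\le n^2$;*

(b) *all singular values of $K$ lie in $[\sqrt h/N,\ 2N^2\sqrt h]$;*

(c) *each of the $L$ row blocks of $O$ has norm at most $2/\sqrt L$.*

*Proof* Put $A=M_{HH}^{-1}$, and let $u$ be a fixed unit vector. After an orthogonal transformation of the rows, $1/\|Au\|$ is the distance of one row from the span of the others. As in [20], this gives $\Pr(\|Au\|>t)\le1/t$.

Taking $t=h^{3/2}$ for the coordinate vectors proves (a). The columns of $G_{HT}$ are independent of $A$, and with probability $1-o(1)$ they all have length at most $2\sqrt h$. Taking $t=N^{3/2}$ for their directions proves the upper bound in (b).

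For the lower bound, apply Lemma 3.1 with $z=\mu/\sqrt h$, which is allowed by (5). Use the two scales $\eta=8N/(ah)$ and $\theta\eta$, where $\theta=4/a^2$. The terms of $f(\eta)$ with $s_j>\theta\eta$ sum to at most

$$2\theta^{-2}f(\theta\eta)\le ah\eta/2.$$

Hence at least $ah\eta/2=4N$ of the $s_j$ are at most $\theta\eta$. So $A$ has $4N$ singular values of size at least $c\sqrt h/N$. The projection of $G_{HT}$ onto the corresponding right singular vectors is a $4N\times N$ standard Gaussian matrix. By (4), its least singular value is at least $\sqrt N/2$ with probability $1-o(1)$. This proves (b).

Finally, the law of $(M_{HH},G_{HT})$ is unchanged when it is replaced by $(VM_{HH}V^T,VG_{HT})$ with $V$ orthogonal. Thus the column space of $O$ is distributed as that of an $h\times N$ Gaussian matrix. By (4), with probability $1-o(1)$ every row block has norm at most

$$\frac{\sqrt b+2\sqrt N}{\sqrt h-2\sqrt N}\le\frac2{\sqrt L}.$$

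This is (c). □

**Theorem 3.1** *With probability at least $1-e^{-N^2}$, the following holds. For every $U\in[-1,1]^{N\times N}$, there are disjoint sets $H,T$ with $|H|=h$ and $|T|=N$ such that $\|M_{HH}^{-1}\|\le n^2$ and all entries of $\Lambda^{-1}S(H,T)-U$ have absolute value at most $N^{-2}$.*

*Proof* Fix $U$ and put $Q=8N^5$. A *region* consists of a set $T$ of size $N$ and an $L\times Q$ array of blocks of size $b$, all disjoint. Each word $\alpha\in\{1,\dots,Q\}^L$ selects one block from each row of the array. Let $H_\alpha$ be the union of the selected blocks. Define $O_\alpha$ and $K_\alpha$ as in Lemma 3.2, and extend $O_\alpha$ by zero rows to the whole array.

Call $\alpha$ *good* if (a)–(c) hold. By Markov's inequality, at least half of the words are good with probability $1-o(1)$. Also $\|M_{TT}-\Lambda U\|_F\le3N\sqrt h$ with probability $1-o(1)$.

Let $W$ be the submatrix of $G$ with rows in $T$ and columns in the array. None of the preceding objects depends on $W$. We condition on all other entries and assume that the two events above hold. We have

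$$S(H_\alpha,T)-\Lambda U=(Z_\alpha-WO_\alpha)K_\alpha,\qquad Z_\alpha:=(M_{TT}-\Lambda U)K_\alpha^{-1}. \tag{6}$$

For good $\alpha$, we have $\|Z_\alpha\|_F\le3N^2$. Let $E_\alpha$ be the event $\|WO_\alpha-Z_\alpha\|_F\le N^{-5}$. On this event, the entries of the left side of (6) are at most $2\Lambda N^{-3}$ in absolute value. Since $WO_\alpha$ is standard Gaussian,

$$\pi_\alpha:=\Pr(E_\alpha)\ge(2N^{-6})^{N^2}(2\pi)^{-N^2/2}e^{-(3N^2+1)^2/2}\ge e^{-5N^4}.$$

Suppose that good words $\alpha,\beta$ agree in fewer than $N^5$ places. By (c), $\|O_\alpha^TO_\beta\|\le\rho:=4N^{-5}$. The covariance of $(WO_\alpha,WO_\beta)$ therefore has its spectrum in $[1-\rho,1+\rho]$. Its density at a point $u\in R^{2N^2}$ is at most $(1-\rho)^{-N^2}e^{\rho\|u\|^2/2}$ times the standard density. On $E_\alpha\cap E_\beta$ we have $\|u\|^2\le32N^4$, and so

$$\Pr(E_\alpha\cap E_\beta)\le(1+O(1/N))\,\pi_\alpha\pi_\beta.$$

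The fraction of words that agree with a given word in at least $N^5$ places is at most $\binom L{N^5}Q^{-N^5}\le e^{-N^5}$. For $X=\sum_{\alpha\text{ good}}1_{E_\alpha}/\pi_\alpha$, we obtain

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+O(1/N)+2e^{5N^4-N^5}=1+o(1).$$

Thus, unconditionally, some $E_\alpha$ with $\alpha$ good occurs with probability at least $1/2$.

By (5), there is room for $N^3$ disjoint regions, and their outcomes are independent. They all fail with probability at most $2^{-N^3}$. A union bound over the $(2N^3+1)^{N^2}$ matrices $U$ whose entries are multiples of $N^{-3}$ finishes the proof, because $3N^{-3}\le N^{-2}$. □

## 4 Isolation of a Schur complement

A solution with $w_H=0$ and with support inside $H\cup T$ is governed by $S(H,T)$. In this section we choose $q$ so that solutions must have this form. The difficulty is to exclude the exponentially many other complementary bases, which is the purpose of the first lemma.

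**Lemma 4.1** *Fix disjoint sets $P,E$ with $|P|\ge n/3$ and $1\le|E|\le2n^{1-\varepsilon}$. With probability at least $1-e^{-cn}$ over the rows in $P$, no vector $z\ne0$ supported on $P\cup E$ satisfies*

$$z_i\ge0,\qquad(Mz)_i\ge0,\qquad z_i(Mz)_i=0\qquad(i\in P). \tag{7}$$

*Proof* Put $m=|P|$. Suppose that such a vector exists. Fix the signs of its coordinates in $E$, and for each $i\in P$ fix a factor in (7) that vanishes. These choices define a nonzero pointed polyhedral cone, so we may take $z$ to be a unit vector on an extreme ray.

Let $V$ be the support of $z$, and let $I=\{i\in P:(Mz)_i=0\}$. Then $M_{IV}$ has a one-dimensional kernel. Almost surely all minors of $M$ are nonzero, so

$$V\cap P\subseteq I,\qquad|V|=|I|+1.$$

For each $I$, there are at most $(2n)^{|E|}=e^{o(n)}$ such sets $V$.

Fix $(I,V)$, and put $s=|I|$. For a unit vector $z\in R^V$, extended by zeros, let $J(z)$ be the absolute determinant of the restriction of $M_{IV}$ to $z^\perp$. It depends only on the restriction of $G$ to $z^\perp$, which is independent of $Gz$. It is distributed as $|\det(G_s+\mu C)|$ for some $C$ with $\|C\|\le1$. Expanding in minors of $G_s$, which are orthogonal in $L^2$, gives

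$$\mathbb EJ(z)^2\le\sum_j(s-j)!\binom sj\mu^{2j}\le s!\,e^{\mu^2}.$$

On the other hand, $|\det G_s|$ is a product of independent variables $\chi_1,\dots,\chi_s$, and $\mathbb E\chi_j\ge j/\sqrt{j+1}$. With $D_s=\mathbb E|\det G_s|$, this yields

$$(\mathbb EJ(z)^2)^{1/2}\le\sqrt{s+1}\,e^{\mu^2/2}D_s=e^{o(n)}D_s. \tag{8}$$

Apply the Kac–Rice formula [21] to the map $z\mapsto M_{IV}z$ on the unit sphere. The density of $M_{IV}z$ at zero is at most $(2\pi)^{-s/2}$, with equality when $\mu=0$. The map has exactly two zeros, so the case $\mu=0$ determines the normalizing constant. For any event $F$ concerning $(z,G)$, we get

$$\Pr\big(F\text{ holds at a unit vector of }\ker M_{IV}\big)\le\frac2{D_s}\,\mathbb E'[J(z)1_F]. \tag{9}$$

Under $\mathbb E'$, the vector $z$ is uniform on the sphere of $R^V$, and $G$ is conditioned on $(Gz)_I=-\mu z_I$.

Condition (7) requires $z_{V\cap P}\ge0$ and $(Gz)_{P\setminus I}\ge0$. Under $\mathbb E'$, these signs have probability $2^{-|V\cap P|-(m-s)}\le2^{|E|-m}$. By (8) and (9), each pair $(I,V)$ contributes at most $2^{-m}e^{o(n)}$. Hence the pairs with $s\notin[m/3,2m/3]$ contribute at most $e^{-cn}$ in total.

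For the remaining pairs we need one more exponential factor. The variable $X=1_P^TG1_P$ is centered normal with variance $m^2$. At a cost of $e^{-cn}$, paid once, we may therefore include in $F$ the condition

$$X\le m^{3/2}/48. \tag{10}$$

Let $m/3\le s\le2m/3$, and condition on the required signs. A half-normal variable has mean $\sqrt{2/\pi}$. So, outside an event of conditional probability $e^{-cn}$,

$$1_P^Tz\ge\sqrt m/4,\qquad1_P^TGz\ge m/5-\mu\sqrt m\ge m/6. \tag{11}$$

This exceptional event involves only $z$ and $Gz$, so by (8) it contributes at most $2^{-m}e^{-cn}$ to (9).

Now write

$$X=(1_P^Tz)(1_P^TGz)+1_P^TGu,\qquad u=1_P-(1_P^Tz)z\perp z.$$

Given $z$ and $Gz$, the last term is centered normal with variance at most $m^2$. Conditions (10) and (11) force it to be at most $-m^{3/2}/48$, which has probability at most $e^{-cn}$. By the Cauchy–Schwarz inequality and (8), this case also contributes at most $2^{-m}e^{-cn}$. Summing over the $2^me^{o(n)}$ pairs proves the lemma. □

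**Lemma 4.2** *There is an absolute constant $c_0>0$ with the following property. Fix $P$ with $|P|\ge n/3$. With probability at least $1-e^{-cn}$ over the rows in $P$, every $2c_0n$-sparse vector $z$ satisfies $\min_{i\in P}(Mz)_i\le-\|z\|/5$.*

*Proof* For a fixed unit vector $z$, Gaussian concentration gives $\|[-(Gz)_P]_+\|\ge0.35\sqrt n$ with probability at least $1-e^{-cn}$. The $2c_0n$-sparse unit vectors have a $0.03$-net of size at most $\binom n{\lfloor2c_0n\rfloor}100^{2c_0n}$. For small $c_0$, the bound therefore holds on the whole net.

By (4), the submatrix of $G$ with rows in $P$ has norm at most $3\sqrt n$. Every sparse unit vector then satisfies

$$\|[-(Mz)_P]_+\|\ge0.26\sqrt n-\mu\ge\sqrt n/5,$$

and the claim follows. □

**Theorem 4.1** *With probability at least $1-e^{-cn}$, the following holds. Let $H,T$ be any disjoint sets such that $|H\cup T|\le n^{1-\varepsilon}$, $\|M_{HH}^{-1}\|\le n^2$, and some row $t$ of $S=S(H,T)$ has all entries at most $-1/10$. For $r\in R^n$, put*

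$$\hat r=r_T-M_{TH}M_{HH}^{-1}r_H.$$

*Then there are vectors $q^1,q^2$ with $\|q^1\|_\infty\le2^{O(n^3)}$ and $\|q^2\|_\infty\le n^{15}$ such that, whenever $\|r\|_\infty\le n^2$, the map $x\mapsto x_T$ is a bijection onto $\mathrm{SOL}(\hat r,S)$ from each of the following sets:*

(i) *the set $\mathrm{SOL}(q^1+r,M)$;*

(ii) *the set of $c_0n$-sparse elements of $\mathrm{SOL}(q^2+r,M)$.*

*In both cases, $\operatorname{supp}x=H\cup\operatorname{supp}x_T$.*

*Proof* For a fixed triple $(H,T,t)$ and $j\notin H$, let

$$\sigma_j=M_{tj}-M_{tH}M_{HH}^{-1}M_{Hj}.$$

Let $\Gamma_1$ consist of the indices $j\notin H\cup T$ with $\sigma_j\le-1/10$, and let $\Gamma_2$ consist of the other indices outside $H\cup T$. Given the columns in $H$, the $\sigma_j$ with $j\notin H\cup T$ are independent centered normal variables of variance at least one. Hence $|\Gamma_1|\ge n/3$ with probability at least $1-e^{-cn}$.

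List the indices outside $T$ as $d_1,d_2,\dots$, taking first $\Gamma_1$, then $\Gamma_2$, then $H$, each in increasing order. The list depends only on the rows in $H\cup T$. Condition on these rows, and apply:

- Lemma 4.1 with $P=\{d_1,\dots,d_{l-1}\}$ and $E=H\cup T\cup\{d_l\}$, for each $d_l\in\Gamma_2$;
- Lemma 4.1 with $P=\Gamma_1\cup\Gamma_2$ and $E=H\cup T$;
- Lemma 4.2 with $P=\Gamma_1$.

There are only $e^{o(n)}$ triples with $|H\cup T|\le n^{1-\varepsilon}$. We may therefore assume that these conclusions hold for all of them.

We may also assume that $\|M\|\le n$ and that all minors of $M$ have absolute value in $[2^{-3n^2},2^{n^2}]$. Indeed, there are at most $4^n$ minors. The absolute value of each is a product of distances of a row from the span of the preceding rows, and each distance is below $2^{-3n}$ with probability at most $2^{-3n}$. The rest of the proof is deterministic.

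(i) We use a lexicographic right-hand side, as in the classical treatment of degeneracy [1]. Write the linear equations as $w-Mx=q$. A complementary basis is a matrix $\mathcal B$ whose $j$th column is either the unit vector $e_j$ or $-Me_j$. Solutions correspond to bases with $\mathcal B^{-1}q\ge0$.

Put $\Delta=2^{4n^2}$ and $R=\Delta^3$. By Cramer's rule, for any column $a$ of $(I,-M)$, every nonzero entry of $\mathcal B^{-1}a$ has absolute value in $[1/\Delta,\Delta]$. Define

$$a_l=\begin{cases}-Me_{d_l},&d_l\in H,\\ e_{d_l},&d_l\notin H,\end{cases}\qquad q^1=\sum_lR^la_l.$$

We claim that every basis with $\mathcal B^{-1}(q^1+r)\ge0$ contains all the $a_l$. Otherwise, let $l$ be the largest index for which $a_l$ is missing, and put $\Omega=T\cup\{d_1,\dots,d_l\}$.

The terms of $q^1$ with index above $l$ do not affect the coordinates of $\mathcal B^{-1}(q^1+r)$ in $\Omega$. The terms with index below $l$, together with $r$, change each coordinate by at most $2n^3\Delta R^{l-1}<R^l/\Delta$. Consequently, $\mathcal B^{-1}a_l$ is nonnegative on $\Omega$. This gives vectors $u,z$ with

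$$u-Mz=a_l,\qquad u_\Omega\ge0,\qquad z_\Omega\ge0,$$

whose nonbasic coordinates vanish. In particular, $u_jz_j=0$ for all $j$. There are three cases.

*Case $d_l\in\Gamma_1$.* Here $u_{d_l}=0$, so $z\ne0$. Also $z$ is supported on $H\cup\Omega$, and $(Mz)_H=0$. Thus $z_\Omega\ne0$, and eliminating $z_H$ gives $u_t=\sum_{j\in\Omega}\sigma_jz_j<0$. This is a contradiction.

*Case $d_l\in\Gamma_2$.* Again $z\ne0$, and $z$ is supported on $H\cup\Omega$. It satisfies (7) on $\{d_1,\dots,d_{l-1}\}$, which contradicts Lemma 4.1.

*Case $d_l\in H$.* Here $z_{d_l}=0$ and $u=M(z-e_{d_l})$. The nonzero vector $z-e_{d_l}$ satisfies (7) on $\Gamma_1\cup\Gamma_2$, which again contradicts Lemma 4.1.

This proves the claim. Every solution therefore has $w_H=0$ and vanishes outside $H\cup T$. Hence $x_T$ determines $x$, and $w_T=Sx_T+\hat r$.

Conversely, take a complementary basis for a solution of $\mathrm{LCP}(\hat r,S)$. Make the same choices on $T$, and use the columns $a_l$ elsewhere. The coordinate of $\mathcal B^{-1}(q^1+r)$ at $d_l$ is at least $R^l-n^3\Delta>0$. So the solution extends, with $x_H>0$.

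(ii) Put

$$q^2=-n^{13}M1_H+n^{11}1_{\Gamma_1}+n^{13}1_{\Gamma_2}.$$

For a $c_0n$-sparse solution $x$, let $z=x-n^{13}1_H$. Then

$$w=Mz+n^{11}1_{\Gamma_1}+n^{13}1_{\Gamma_2}+r.$$

Since $w_{\Gamma_1}\ge0$, Lemma 4.2 gives $\|z\|\le10n^{11}$. It follows that $x_H>0$ and $w_{\Gamma_2}>0$, so $w_H=0$ and $x_{\Gamma_2}=0$. Eliminating $z_H$ gives

$$0\le w_t=\hat r_t+\sum_{j\in T\cup\Gamma_1}\sigma_jx_j.$$

As $|\hat r_t|\le n^6/10$, we obtain $\sum_{j\in T\cup\Gamma_1}x_j\le n^6$. The equation $w_H=0$ then gives $\|z\|\le2n^9$ and $\|Mz\|\le2n^{10}$. Therefore $w_{\Gamma_1}>0$ and $x_{\Gamma_1}=0$. As in (i), $x_T$ determines $x$ and solves $\mathrm{LCP}(\hat r,S)$.

Conversely, extend a solution of $\mathrm{LCP}(\hat r,S)$ by imposing $w_H=0$ and $x_{\Gamma_1\cup\Gamma_2}=0$. The same bounds on $z$ and $Mz$ hold. They give $x_H>0$ and $w_{\Gamma_1\cup\Gamma_2}>0$, so the extension is a $c_0n$-sparse solution. □

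## 5 Universality and hardness

In this section we combine the preceding results. First we show that a single Gaussian matrix simulates, up to a small perturbation, every LCP of order $N$ with bounded data and a budget row.

**Theorem 5.1** *Let $\varepsilon,\mu,k,N,\Lambda$ be as in Section 3. With probability at least $1-e^{-N}$, the following holds for every $U\in[-1,1]^{N\times N}$ whose first row is $-e^T$.*

*There are disjoint sets $H,T$ with $|T|=N$ and $|H\cup T|\le k$, a rational vector $q^0$ with $O(n^3)$ bits per entry, and data $\tilde U,\tilde p$ such that all entries of $\tilde U-U$ and $\tilde p$ have absolute value at most $N^{-2}$. For every $p\in[-N,N]^T$, extended by zeros, the map $x\mapsto x_T$ is a bijection*

$$\mathrm{SOL}(q^0+\Lambda p,M)\longrightarrow\mathrm{SOL}(p+\tilde p,\tilde U),$$

*and $\operatorname{supp}x=H\cup\operatorname{supp}x_T$.*

*If the domain is restricted to $c_0n$-sparse solutions, then $q^0$ can be chosen with $O(\log n)$ bits per entry.*

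*Proof* Choose $H,T$ by Theorem 3.1, and put $\tilde U=S(H,T)/\Lambda$. Theorem 4.1 applies, with $t$ the first index of $T$. Round $q^1$ (respectively, $q^2$) to multiples of $n^{-6}$ to obtain $q^0$. If $\delta$ is the vector of rounding errors, put $\tilde p=\hat\delta/\Lambda$. Then

$$\|\tilde p\|_\infty\le n^{-6}(1+n^{7/2})\le N^{-2}.$$

Apply Theorem 4.1 with $r=\Lambda p+\delta$, and divide the data of the small LCP by $\Lambda$. □

We can now prove the main result.

**Theorem 5.2** *Fix $0<\varepsilon<1/4$. Let $0\le\mu\le n^{1/2-\varepsilon}$, $k=(1+\varepsilon)\mu^2+n^\varepsilon$, $N=\lfloor n^{\varepsilon/12}\rfloor$ and $v=\lfloor N^{1/3}/2\rfloor$. With probability at least $1-e^{-N}$, the matrix $M=\mu I+G$ has the following property. A polynomial-size circuit, depending on $M$, maps each 3-CNF formula $\varphi$ in $v$ variables to a rational vector $q(\varphi)$ such that:*

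(i) *$\mathrm{LCP}(q(\varphi),M)$ has a solution if and only if $\varphi$ is satisfiable;*

(ii) *every solution is $k$-sparse;*

(iii) *from any vector within $l_\infty$ distance $1/4$ of a solution, a satisfying assignment is obtained by rounding $v$ fixed coordinates.*

*There is also such a map with $O(\log n)$ bits per entry of $q(\varphi)$, provided that "solution" is read as "$c_0n$-sparse solution".*

*Proof* We use clauses with three distinct variables, and construct one matrix $U$ for all formulas. Its first index, called $0$, is a budget index. There is one index for each of the $8\binom v3$ possible clauses. The remaining indices, at least $v$ in number, represent Boolean variables, some of them unused.

For a clause $C$, let $C^+$ and $C^-$ be the sets of its positive and negated variables. Define $U$ and $p=p(\varphi)$ by

$$\begin{aligned}
(Uy+p)_0&=N-e^Ty,\\
(Uy+p)_i&=1-y_i&&\text{for a variable }i,\\
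(Uy+p)_C&=\sum_{i\in C^+}y_i+\sum_{i\in C^-}(1-y_i)+\tfrac12-1_{\{C\in\varphi\}}&&\text{for a clause }C.
\end{aligned}\tag{12}$$

Only $p$ depends on $\varphi$. Apply Theorem 5.1 to $U$, and set $q(\varphi)=q^0+\Lambda p(\varphi)$. A polynomial-size circuit with $q^0$, $T$ and $\Lambda$ built in computes this map. Assertion (ii) is immediate.

Let $y$ solve $\mathrm{LCP}(p+\tilde p,\tilde U)$. The budget row gives $e^Ty\le2N$. Hence each perturbed row differs from its value in (12) by at most $3/N$. By complementarity, each variable satisfies $y_i=0$ or $|y_i-1|\le3/N$. If the rounded assignment falsified a clause of $\varphi$, the perturbed row of that clause would be at most $-1/2+12/N<0$. So the rounded assignment satisfies $\varphi$. This proves (iii) and one direction of (i).

Conversely, let $J$ be the set of true variables in a satisfying assignment, with the unused variables set to false. Choose $y$ supported on $J$ so that the perturbed rows in $J$ vanish. Since $\|\tilde U_{JJ}+I\|_\infty\le1/N$, this vector exists, and $|y_i-1|\le3/N$ for $i\in J$. Every other perturbed row is at least $1/2-12/N>0$. Hence $y$ is a solution, which completes (i).

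The last assertion follows in the same way from the last part of Theorem 5.1. □

**Corollary 5.1** *Let $\varepsilon,\mu,k$ be as in Theorem 5.2, and consider the following tasks.*

(a) *Decide whether $\mathrm{LCP}(q,M)$ has a solution.*

(b) *Given that a $k$-sparse solution exists, find a vector within $l_\infty$ distance $1/4$ of any solution.*

(c) *For $q$ with $O(\log n)$ bits per entry, distinguish the case in which a $k$-sparse solution exists from the case in which no $c_0n$-sparse solution exists.*

*Suppose that, for all large $n$ and with probability over $M$ bounded away from zero, one of these tasks is performed on all its inputs $q$ by circuits of a fixed polynomial size. The circuits may depend on $M$ arbitrarily. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof* For each large $n$, some matrix both admits such circuits and satisfies Theorem 5.2. Compose the circuits with the map $\varphi\mapsto q(\varphi)$. For task (b), also test whether the rounded output satisfies $\varphi$. Since $n$ is polynomial in $v$, this decides 3-SAT with polynomial-size circuits. □

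**Remark** The corollary covers every polynomial-time algorithm that reads $M$ to polynomial precision. The reduction is nonuniform, because Theorem 3.1 does not find $H$ efficiently. It is also essential to the proof that $q$ may depend on $M$. We make no hardness claim for independent right-hand sides or for the positive semidefinite matrices tested in [2].

## 6 Conclusions

We have studied sparse solutions of LCPs with $M=\mu I+G$ and an arbitrary right-hand side. For $\mu\le n^{1/2-\varepsilon}$, a typical such matrix already contains an NP-hard family of problems, and the right-hand side alone selects among them.

When $n^\varepsilon\le\mu\le n^{1/2-\varepsilon}$, thresholding recovers all solutions up to sparsity $\mu^2/(625\log n)$, whereas no polynomial-time method reaches $(1+\varepsilon+o(1))\mu^2$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In this model, the range of STP is therefore optimal among all efficient algorithms up to a logarithmic factor. Closing that gap, and making the reduction uniform, remain open.
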